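# The Minimax Width of Model-Aware Conformal Prediction under Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal band is valid even when the fitted model is biased, but it pays for the bias in width. We determine how much of this cost can be removed by knowing the model. The regression function lies in a known separable class, which may be unbounded. The covariate distribution is arbitrary, and the noise is additive, independent of the covariates, and has a density. For every such class we give an exact combinatorial formula for the limiting minimax width of prediction bands with marginal coverage. No band improves on this value at any sample size, even if it knows the noise law. A split conformal band made of unions of intervals attains it asymptotically without knowing the noise law. For symmetric unimodal noise, we prove that uniform convergence to the oracle band is possible if and only if a scale-sensitive dimension of the class is finite at every scale. This dimension also gives a convergence rate, which is minimax up to logarithmic factors under Gaussian noise. The constructions are not computationally efficient.

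## 1 Introduction

Conformal prediction guarantees coverage under exchangeability alone, so the role of a statistical model is to make the band short. The paper *Conformal Prediction with Model-Aware Debiasing* (Anonymous, n.d.) proposes to use the model to remove estimation bias and to leave the unknown data distribution to conformal calibration. It studies convergence to the oracle band for threshold ridge regression, under conditions on the design, the signal and the moments of the noise.

That proposal raises a general question. Suppose that all we know is a class $\mathcal F$ containing the regression function. When can a prediction band converge to the oracle band? When it cannot, how much width is unavoidable?

Classical capacity measures do not settle this. Some unbounded classes have infinite fat-shattering dimension and still admit convergence to the oracle band, although no interval centered at a member of the class converges. For other classes the least achievable width is finite but exceeds the oracle width, and its value depends on the shape of the remaining bias.

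For separable classes, arbitrary covariate distributions and independent additive noise with a density, our contributions are the following.

- We define a number $w(\mathcal F)$ from the restrictions of $\mathcal F$ to finite sets. Every band that is valid under the model has worst-case expected width at least $w(\mathcal F)$, at every sample size (Theorem 1).
- We construct a conformal band whose width is at most $w(\mathcal F)+o_p(1)$, uniformly over the model. It does not use the noise law and is valid for all exchangeable data (Theorem 2).
- For symmetric unimodal noise, we characterize the classes that admit uniform convergence to the oracle band and give a rate. For Gaussian noise the rate is optimal up to logarithmic factors for every class (Theorems 3 and 4).

### 1.1 Related works

Lei & Wasserman (2014), Lei et al. (2018) and Izbicki et al. (2022) prove convergence to oracle sets under smoothness, stability or consistency assumptions. Gao et al. (2025) obtain volume optimality relative to families of sets of finite VC dimension. Yang & Kuchibhotla (2025) select among conformal sets by width, and Ohn (2026) develops a minimax theory for conformal highest-density sets. These results concern particular models or give sufficient conditions. To our knowledge, the limiting minimax width of a general regression model has not been determined before, even for bounded classes.

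For bounded classes, Bartlett et al. (1996) characterize learning under observation noise by the fat-shattering dimension, and Rakhlin et al. (2017) relate minimax risk to empirical entropy. We use the device of Bartlett et al. of simulating noisy responses from rounded ones. For classification with infinitely many labels, Daniely & Shalev-Shwartz (2014) introduced the configurations now called pseudo-cubes. Brukhim et al. (2022) and Charikar & Pabbaraju (2023) showed that they characterize learning and list learning. Attias et al. (2023) study a scaled version for bounded noiseless regression. For finitely many labels, Bressan et al. (2025a;b) describe attainable cost-sensitive risks by boosting a learner into a list learner, which is the closest precedent for Theorem 1. Our setting combines unbounded values, noise and a coverage constraint.

Several tools come from this literature: one-inclusion prediction (Haussler et al., 1994), compression by the minimax theorem (Moran & Yehudayoff, 2016), enumeration of clean labels (Hopkins et al., 2022), and the potential function of Alon et al. (2021). Lemma 5 is due to Pabbaraju (2026), building on Hanneke et al. (2026). We include proofs of the versions we need.

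### 1.2 Organization

Section 2 gives the setting and recalls conformal prediction. Section 3 states the width formula, describes the band that attains it, and treats convergence to the oracle band. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal F$ be a nonempty class of measurable real functions on a measurable space $\mathcal X$, and consider the model
$$Y=f(X)+\epsilon,\qquad f\in\mathcal F .$$
We fix $\alpha\in(0,1)$ and use the following assumptions.

**A1** The observations $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)$ are i.i.d. from this model. The covariate law $P_X$ is arbitrary.

**A2** The noise $\epsilon$ is independent of $X$ and has a Lebesgue density $g$.

**A3** There is a countable $\mathcal F_0\subseteq\mathcal F$ that, for every $P_X$, is dense in $\mathcal F$ for convergence in $P_X$-probability.

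Assumption A3 is what we mean by separability. It is needed only for measurability and is automatic when $\mathcal X$ is countable. No moment of $\epsilon$ is assumed.

A *band* $C$ is a jointly measurable, possibly randomized rule that maps the observations and a point $x$ to a set $C(x)\subseteq\mathbb R$. Its *width* $|C(x)|$ is its Lebesgue measure. An unmarked supremum, and the word "uniformly", refer to all $f\in\mathcal F$ and all $P_X$, with $g$ fixed. Constants $c,c'$ may change from line to line.

For measurable $\varphi:\mathbb R\to[0,1]$, put
$$|\varphi|=\int\varphi,\qquad p_\varphi(t)=E\,\varphi(t+\epsilon).$$
We identify sets with their indicators. Let $\omega(r)=\sup_{|u|\le r}\mathrm{TV}(\epsilon,\epsilon+u)$. Then $\omega(r)\to0$ as $r\to0$, and
$$|p_\varphi(t)-p_\varphi(t')|\le\omega(|t-t'|),\qquad \int p_\varphi=|\varphi|. \tag{1}$$

If $f(x)$ is known only to lie in $T\subseteq\mathbb R$, the width needed to cover $Y$ is
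$$W(T)=\inf\{|\varphi| : p_\varphi\ge1-\alpha\text{ on }T\}.$$
The function $W$ is monotone, subadditive and translation invariant. By Lemma 1, the infimum is unchanged if $\varphi$ is restricted to the countable family $\mathcal C$ of nonempty finite unions of closed intervals with rational endpoints. The oracle width is $W(\{0\})$, the length of a highest-density set of $g$.

### 2.2 Conformal prediction

Let $B$ be a band of nonempty closed sets fitted on part of the data. On $n_3$ further observations, compute the scores $\operatorname{dist}(Y_i,B(X_i))$. Let $\hat q$ be the $\lceil(1-\alpha)(n_3+1)\rceil$-th smallest score, or $\infty$ if this index exceeds $n_3$. Set
$$\hat C(x)=\{y:\operatorname{dist}(y,B(x))\le\hat q\}. \tag{2}$$

**Proposition 1** (Vovk et al., 2005; Lei et al., 2018). *If the observations and the test pair are exchangeable, then $P(Y\in\hat C(X))\ge1-\alpha$.*

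Both bands constructed below have the form (2), so they remain valid when the model is false.

## 3 The Minimax Width of a Model

Throughout, the scales $\eta$ and $\gamma$ belong to $\{1,\frac12,\frac14,\dots\}$. The *label* of $f$ at $x$ is $f^\eta(x)=\lfloor f(x)/\eta\rfloor$, and $\mathcal F^\eta=\{f^\eta:f\in\mathcal F\}$. A set $L\subseteq\mathbb Z$ of labels represents the union of cells
$$[L]_\eta=\bigcup_{a\in L}[a\eta,(a+1)\eta).$$

For a finite nonempty $H\subseteq\mathbb Z^d$, a vector $h\in H$ and $i\le d$, the *ambiguity set*
$$E_i(h)=\{h'_i:h'\in H,\ h'_j=h_j\text{ for all }j\ne i\}$$
consists of the labels that remain possible at coordinate $i$ once all other labels are known.

**Definition 1.** The *irreducible width* of $\mathcal F$ is
$$w(\mathcal F)=\inf_{\eta,\ d\ge1}w_{d,\eta},\qquad w_{d,\eta}=\sup_{x_1,\dots,x_d}\ \sup_H\ \min_{h\in H,\ i\le d}W\big([E_i(h)]_\eta\big).$$
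Here $H$ ranges over the finite nonempty subsets of $\{(f^\eta(x_1),\dots,f^\eta(x_d)):f\in\mathcal F\}$.

Our first result says that no bias correction can remove this width.

**Theorem 1.** *Assume A1 and A2. Let $C$ be any band, which may depend on $\mathcal F$ and $g$, with coverage at least $1-\alpha$ for all $f\in\mathcal F$ and all $P_X$. Then, whatever the sample size,*
$$\sup E|C(X)|\ge w(\mathcal F).$$
*If bands $C_n$ have coverage at least $1-\alpha-o(1)$ uniformly, then $\liminf_n\sup E|C_n(X)|\ge w(\mathcal F)$. Moreover, $\sup P(|C_n(X)|>v)$ does not tend to zero for any $v<w(\mathcal F)$.*

To attain the bound, we first learn a short list of cells that contains $f(x)$ and then cover $Y$ for every cell in the list.

**Definition 2.** A *list family* $\mathcal L$ is a family of subsets of $\mathbb Z$ of bounded size that is closed under taking subsets. An *$\mathcal L$-cube* of dimension $d$ is a finite nonempty $H\subseteq\mathbb Z^d$ with no ambiguity set in $\mathcal L$. For a class $\mathcal H$ of integer-valued functions, $\dim_{\mathcal L}\mathcal H$ is the supremum of the $d$ for which the restriction of $\mathcal H$ to some $d$ points contains an $\mathcal L$-cube. It is zero if there is no such $d$.

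An $\mathcal L$-cube need not be a product set. Fixing one coordinate gives an $\mathcal L$-cube of dimension one less.

Suppose that $\mathcal L$ contains all singletons and $\dim_{\mathcal L}\mathcal F^\eta\le d$. Lemma 6 then supplies a *list rule* for $\mathcal F_0^\eta$. This rule maps $2m$ points with their exact labels, a seed taking $(m+1)^2$ values, and a new point $x$ to a list $L(x)\in\mathcal L$. For large $m$ the list usually contains $f^\eta(x)$. We know neither the exact labels nor $g$, so we enumerate the possibilities.

A *recipe* consists of a step density $g'$ with rational parameters, a scale $\eta$, positive rationals $v,\pi$, and positive integers $k\ge2,d,m,R$. Its list family consists of the sets $L$ with at most $k$ elements for which some $C\in\mathcal C$ satisfies
$$|C|\le v,\qquad \int_C g'(y-t)\,dy\ge\pi\quad\text{for all }t\in[L]_\eta. \tag{3}$$
Let $C_L$ be the first such set in a fixed enumeration of $\mathcal C$. The recipe is *admissible* if its list family $\mathcal L$ contains all singletons and $\dim_{\mathcal L}\mathcal F^\eta\le d$.

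An admissible recipe produces the *candidates* $x\mapsto C_{L(x)}$. They are obtained by running the list rule on $X_1,\dots,X_{2m}$ with every seed and every label vector satisfying $|\eta a_j-Y_j|\le R$. There are at most $(m+1)^2(2R/\eta+1)^{2m}$ candidates, and each has width at most $v$ everywhere. Fix an enumeration of the admissible recipes.

---

**Algorithm 1** Model-aware conformal prediction by lists

**Input:** The observations, the level $\alpha$ and the model $\mathcal F$.

1. Split the data into three parts, each of size at least $\lfloor n/3\rfloor$.
2. Take the longest initial segment of the admissible recipes in which every recipe has $2m\le n/3$ and the bounds on the numbers of candidates sum to at most $n$. Compute these candidates on the first part.
3. Retain the candidates whose empirical coverage on the second part is at least $1-\alpha+2n^{-1/4}$.
4. Let $B$ be the first retained candidate with the smallest $v$. If none is retained, let $B\equiv\{0\}$.
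5. Calibrate $B$ on the third part by (2).

**Output:** The band $\hat C_n$.

---

**Theorem 2.** *The band $\hat C_n$ does not depend on $g$ and has coverage at least $1-\alpha$ for all exchangeable data. Under A1–A3, for every $\delta>0$,*
$$P\big(|\hat C_n(x)|\le w(\mathcal F)+\delta\text{ for all }x\big)\longrightarrow1\quad\text{uniformly.}$$

Thus $w(\mathcal F)$ is exactly the least asymptotic width that can be guaranteed. In this limit there is no cost for not knowing the noise law, and none for requiring validity outside the model.

### 3.1 Convergence to the oracle band

We now add the shape condition used by Lei et al. (2018).

**B1** The density $g$ is symmetric about zero and nonincreasing on $\mathbb R_+$.

Let $q$ be the $(1-\alpha)$-quantile of $|\epsilon|$. The oracle band is $C^*(x)=[f(x)-q,f(x)+q]$. We measure the distance to it by
$$\mathcal R(C)=\sup E\min\{1,\ |C(X)\,\triangle\,C^*(X)|^2\}.$$
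The condition $\mathcal R(C_n)\to0$ says that the symmetric difference tends to zero in probability, uniformly. This implies asymptotic conditional coverage.

Let $\mathcal A$ be the list family of all subsets of adjacent pairs $\{a,a+1\}$. Define
$$D(\gamma)=\dim_{\mathcal A}\mathcal F^\gamma,\qquad \rho_n=\min\Big\{1,\ \min_{n^{-1/2}\le\gamma\le1}\Big(\gamma^2+\frac{D(\gamma)}n\Big)\Big\}.$$

**Theorem 3.** *Assume A1–A3 and B1, and let $n\ge3$.*

*(a) There is a split conformal interval $\hat C$, not depending on $g$, such that*
$$\mathcal R(\hat C)\le c\,(\rho_n+1/n)\log^3n .$$

*(b) If the noise is Gaussian, every band $C$ satisfies*
$$\mathcal R(C)+1/n\ge c'\rho_n/\log^4n .$$

*The positive constants $c,c'$ depend only on $g$ and $\alpha$.*

The next result separates three kinds of model: those with infinite irreducible width, those that admit the oracle band, and those in between. Its two combinatorial conditions involve neither $\alpha$ nor $g$.

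**Theorem 4.** *Assume A1–A3.*

*(a) Let $\mathcal L_k$ be the family of all sets of at most $k$ integers. Then $w(\mathcal F)<\infty$ if and only if $\dim_{\mathcal L_k}\mathcal F^\eta<\infty$ for some $k$ and $\eta$.*

*(b) Under B1, bands with $\mathcal R(C_n)\to0$ exist if and only if $D(\gamma)<\infty$ for every $\gamma$. They can then be taken to be conformal intervals, and $w(\mathcal F)=2q$.*

*(c) If B1 holds and $g$ is strictly decreasing on $\mathbb R_+$, then $w(\mathcal F)>2q$ whenever the condition in (b) fails.*

## 4 Examples

The claims in this section are verified in Appendix C.

**Sparse linear models.** A class of pseudo-dimension $V\ge1$ has $D(\gamma)\le5V$ at every scale. The $s$-sparse linear functions on $\mathbb R^p$ have $V\le cs\log(ep/s)$. Under A1, A2 and B1, Theorem 3 therefore gives
$$\mathcal R(\hat C)\le c\,\frac{s\log(ep/s)\log^3n}{n}.$$
No eigenvalue, moment, norm or minimum-signal condition is needed. Estimation bounds of a similar type for VC classes are known (Baraud et al., 2017).

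**Mixtures with an unmodeled bias.** Let $T\subset\mathbb R$ be nonempty and compact. Let $\mathcal F$ consist of the functions
$$x\mapsto x^\top\beta_{j(x)}+b(x),$$
where $\beta_1,\dots,\beta_K\in\mathbb R^p$, and $j:\mathbb R^p\to\{1,\dots,K\}$ and $b:\mathbb R^p\to T$ are arbitrary Borel maps. For every noise density,
$$w(\mathcal F)=K\,W(T). \tag{4}$$
The unknown coefficients cost nothing in the limit. The bias replaces the oracle width by $W(T)$, and the unrestricted switching multiplies it by $K$.

**A model that the center must leave.** We adapt an example of Daniely & Shalev-Shwartz (2014). Let $\mathcal X$ be a disjoint union of blocks of sizes $2N$, $N\ge1$. For each half $A$ of a block, let $f_A$ equal $0$ on $A$ and $c_A$ elsewhere, where the $c_A$ are distinct positive integers. This class has infinite fat-shattering dimension at scale $1/2$, but $D(\gamma)\le1$. Under B1 the oracle band is therefore attainable at a nearly parametric rate. However, no sequence of intervals centered at estimates $\hat f\in\mathcal F$ converges to it uniformly.

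## 5 Conclusion

For separable models with independent additive noise that has a density, the limiting minimax width is determined by the ambiguity that the model can sustain on arbitrarily many points. Conformal prediction attains this width. For symmetric unimodal noise, the same configurations decide whether the oracle band can be reached.

Three questions remain. Our procedures enumerate label vectors, so efficient versions must use the structure of a particular model. The bounds of Theorem 3 differ by logarithmic factors. Finally, we have not treated noise whose law depends on the covariates.

## A Lemmas and Proofs

**Lemma 1.** *Let $v<\infty$.*

*(a) There is $M$ such that, whenever $|\varphi|\le v$, the set $\{p_\varphi\ge(1-\alpha)/2\}$ is covered by $M$ unit intervals. Consequently $\{L:W([L]_\eta)\le v\}$ is a list family for every $\eta$.*

*(b) For every $\delta>0$, all sufficiently small $\kappa>0$ have the following property. If $|\varphi|\le v$ and $p_\varphi\ge1-\alpha-\kappa$ on a set $T$, then some $C\in\mathcal C$ has $|C|\le|\varphi|+\delta$ and $p_C\ge1-\alpha+\kappa$ on $T$.*

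*Proof.* (a) Choose $0<r\le1/4$ with $\omega(r)\le(1-\alpha)/4$. By (1), $p_\varphi\ge(1-\alpha)/4$ within distance $r$ of the set. A $2r$-separated subset therefore has at most $2v/(r(1-\alpha))$ points, and a maximal one gives the cover. Applying this with $v+1$ bounds the size of any $L$ with $W([L]_\eta)\le v$.

(b) For $\kappa\le(1-\alpha)/2$, part (a) covers $T$ by $M$ unit intervals. Choose $R$ with $P(|\epsilon|\le R)\ge1-\alpha/2$, and let $C_0$ be the $R$-neighborhood of these intervals. Put
$$\theta=\min\Big\{1,\frac{\delta}{2M(1+2R)}\Big\},\qquad \varphi'=(1-\theta)\varphi+\theta\mathbf 1_{C_0}.$$
Then $|\varphi'|\le|\varphi|+\delta/2$. If $\kappa\le\theta\alpha/6$, then also $p_{\varphi'}\ge1-\alpha+2\kappa$ on $T$.

Partition a long interval into short pieces, and in each piece keep a rational subinterval whose length approximates the integral of $\varphi'$ over that piece. This gives sets $C_j\in\mathcal C$ with $|C_j|\to|\varphi'|$ and $\mathbf 1_{C_j}\to\varphi'$ weak-\* in $L^\infty$. Since $T$ is bounded, $\{g(\cdot-t):t\in T\}$ is relatively compact in $L^1$. Hence $p_{C_j}\to p_{\varphi'}$ uniformly on $T$, and a large $j$ works. ∎

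**Lemma 2.** *Let $(a_{zi})$, with $z$ in a finite set and $i\le d$, take values in an interval of length $b$. Suppose that for every probability vector $P$ some $z$ has $\sum_iP_ia_{zi}\le v$. Then for every integer $J\ge b^2\kappa^{-2}\log(2d)$ there are $z_1,\dots,z_J$ with*
$$\frac1J\sum_{j=1}^Ja_{z_ji}\le v+\kappa\quad\text{for all }i.$$

*Proof.* By the minimax theorem, some distribution on $z$ has $Ea_{zi}\le v$ for all $i$. Take $J$ independent draws from it. By Hoeffding's inequality, the conclusion fails with probability at most $de^{-2J\kappa^2/b^2}<1$. ∎

The next lemma underlies all our lower bounds. A *code reading $s$ coordinates* consists of a set $I\subseteq\{1,\dots,d\}$ with $|I|\le s$ and maps $L_1,\dots,L_d:\mathbb Z^I\to\mathcal L$. It *covers* $h\in\mathbb Z^d$ if $h_i\in L_i(h_I)$ for all $i$.

**Lemma 3.** *Suppose that the lists in $\mathcal L$ have at most $k$ elements, $k\ge1$. If an $\mathcal L$-cube of dimension $d$ is covered by $M$ codes, each reading $s$ coordinates, then*
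$$d\le s+(k+1)\log M .$$

*Proof.* Call a maximal subset of the cube $H$ whose elements agree outside coordinate $i$ an *$i$-line*. Fix a code and impose its constraints for $i\notin I$ one at a time. The earlier constraints do not involve coordinate $i$, so the survivors before step $i$ form a union of whole $i$-lines.

On each such line, $L_i(h_I)$ is constant. It contains at most $k$ labels of the line and misses at least one, because the ambiguity set is not in $\mathcal L$. Each step therefore keeps a fraction at most $k/(k+1)$ of the survivors. Summing over the codes gives $1\le M(k/(k+1))^{d-s}$, which implies the claim. ∎

For $V\subseteq\mathbb Z^N$, a *pattern* of $V$ is a set $S$ of coordinates together with sets $T_i\notin\mathcal L$, $i\in S$, such that $\prod_{i\in S}T_i\subseteq V|_S$. Its size is $|S|$.

**Lemma 4.** *Let $\mathcal L$ contain all singletons. Let $V\subseteq\mathbb Z^N$ be nonempty, with at most $K$ values in each coordinate, $K\ge2$, and with no pattern of size greater than $t$. There are lists $L_i(U)\in\mathcal L$, indexed by $i\le N$ and nonempty $U\subseteq V$, with the following property.*

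*Fix $h\in V$ and start from $U=V$. For $i=1,\dots,N$, announce $L_i(U)$. If $h_i\notin L_i(U)$, record a mistake and replace $U$ by $\{u\in U:u_i=h_i\}$. Then there are at most $Kt\log(1+N2^K)$ mistakes.*

*Proof.* Let $\Phi(U)$ count the patterns of $U$, including the empty one, and put $\Phi(\emptyset)=0$. For nonempty $U$ we have $1\le\Phi(U)\le(1+N2^K)^t$. Write $U_a=\{u\in U:u_i=a\}$ and define
$$L=L_i(U)=\{a:\Phi(U_a)>(1-1/K)\Phi(U)\}.$$

Suppose that $L\notin\mathcal L$, so that $2\le|L|\le K$. Every pattern of $U_a$ is a pattern of $U$ that does not involve $i$. A pattern common to all $U_a$, $a\in L$, also extends by $T_i=L$ to a further pattern of $U$. Hence
$$\sum_{a\in L}\Phi(U_a)\le(|L|-1)\Phi(U).$$
By the definition of $L$, the left side exceeds $|L|(1-1/K)\Phi(U)\ge(|L|-1)\Phi(U)$. This contradiction shows that $L\in\mathcal L$.

Each mistake multiplies $\Phi$ by at most $1-1/K$, and $h$ always remains in $U$. The bound follows. ∎

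**Lemma 5** (Pabbaraju, 2026). *Let $V\subseteq\mathbb Z^N$ be finite with $\dim_{\mathcal L_k}V\le d$. Summing over the lines $e$ of $V$ in all directions,*
$$\sum_e(|e|-k)_+\le d|V| .$$

*Proof.* Call a monomial *heavy* at $i$ if its $i$-th exponent is at least $k$. We first show that the monomials heavy at no more than $d$ coordinates span $\mathbb R^V$.

Fix a set $S$ of $d+1$ coordinates. By assumption, $V|_S$ can be ordered as $v^1,v^2,\dots$ so that, within $\{v^j,v^{j+1},\dots\}$, the point $v^j$ lies on an $i$-line with at most $k$ points, for some $i\in S$. Multiply the Lagrange polynomial of $v^j$ on this line by a polynomial in the other variables of $S$ that singles out the line. The product has degree less than $k$ in variable $i$. It equals one at $v^j$ and vanishes at all later points. By triangularity these products span $\mathbb R^{V|_S}$.

A monomial that is heavy on all of $S$ therefore agrees on $V$ with a combination of monomials having fewer heavy coordinates. Iterating proves the spanning claim.

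Choose a basis of $\mathbb R^V$ from the spanning monomials. Those not heavy at $i$ restrict to polynomials of degree less than $k$ on every $i$-line. The functions with this property form a space of dimension $\sum_{i\text{-lines}}\min(k,|e|)$. So at least $\sum_{i\text{-lines}}(|e|-k)_+$ basis elements are heavy at $i$. Sum over $i$. ∎

**Lemma 6.** *Let $\mathcal H$ be a countable class of measurable integer-valued functions. Let $\mathcal L$ contain all singletons and have lists of size at most $k$, $k\ge2$, and suppose $\dim_{\mathcal L}\mathcal H\le d$. There is a measurable rule that maps $2m$ examples $(X_j,h(X_j))$, a uniform seed with $(m+1)^2$ values, and a point $x$ to a list $L(x)\in\mathcal L$, such that for all $h\in\mathcal H$ and all $P_X$,*
$$P\big(h(X)\notin L(X)\big)\le\frac{d+kd\log(1+(m+1)2^k)}{m+1}.$$

*Proof.* Put $N=m+1$.

*Step 1: reduction to $k$ labels.* Fix $N$ points and a finite subset $V$ of the restriction of $\mathcal H$ to them. We claim that each line can keep at most $k$ of its elements in such a way that every element is dropped from at most $d$ lines.

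Build a network with capacity $(|e|-k)_+$ from the source to each line $e$, capacity one from a line to each of its elements, and capacity $d$ from each element to the sink. A cut whose source side contains exactly the elements $U\subseteq V$ has capacity at least
$$d|U|+\sum_e\min\{(|e|-k)_+,|e\setminus U|\}=d|U|+\sum_e(|e|-k)_+-\sum_e(|e\cap U|-k)_+ .$$
By Lemma 5 applied to $U$, this is at least $\sum_e(|e|-k)_+$. An integral maximum flow therefore saturates the source, and it specifies the elements to drop.

Encode a choice of kept labels on all lines of $\mathbb Z^N$ as a point of $\{0,1\}^{\mathbb N}$. The choices that work for the first $j$ members of $\mathcal H$ form a decreasing sequence of nonempty compact sets. Their lexicographic minima are measurable functions of the $N$ points, and they converge to a choice that works for all of $\mathcal H$.

Insert $x$ at a uniform position among the first $m$ examples. Let $A(x)$ be the set of labels kept on the line determined by these examples. The $N$ points are i.i.d. and independent of the position, so $P(h(X)\notin A(X))\le d/N$.

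*Step 2: reduction to a list in $\mathcal L$.* Insert $x$ at an independent uniform position among the other $m$ examples, and discard the examples with $h(X_j)\notin A(X_j)$. On the remaining points, including $x$, let $V$ consist of the restrictions of members of $\mathcal H$ whose values all lie in the corresponding sets $A(\cdot)$. Patterns of $V$ give $\mathcal L$-cubes, so they have size at most $d$.

Run the process of Lemma 4 up to the position of $x$ and output the list announced there. If the process is undefined, output $\{0\}$. This is measurable because $\mathcal H$ is countable.

On the event $h(X)\in A(X)$, the output agrees with the full run on those of the $N$ points at which $h$ lies in $A(\cdot)$. That run does not depend on which position holds the test point, and it makes at most $kd\log(1+N2^k)$ mistakes. Dividing by $N$ and adding the error of Step 1 gives the bound. ∎

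For $\mathcal L=\mathcal A$ at scale $\gamma$, we convert a list $L$ to the number $\gamma(1+\min L)$, or to $0$ if $L$ is empty. This number is within $\gamma$ of every point of $[L]_\gamma$. We call the result the *point rule*. When the dimension is at most $d$, it errs by more than $\gamma$ with probability at most $1/4$ for some $m\le c(d+1)\log(d+2)$.

**Lemma 7.** *Let $0<\theta\le1$. Suppose that an estimator based on $n$ observations satisfies*
$$\sup P\big(|\hat f(X)-f(X)|>\Delta\big)\le\theta/10,$$
*and let $n\omega(\eta)\le1/10$. Fix $x_1,\dots,x_d$. For some $s\le c(1+n\theta)\log(2d)$, there is a map from labeled sequences of $s$ indices to $\mathbb R^d$ with the following property. For every $f\in\mathcal F$, some sequence labeled by $f^\eta$ is mapped to a vector $u$ with $\max_i|u_i-f(x_i)|\le\Delta$.*

*Proof.* We may assume that the estimator shuffles its input. Let $m=\min\{n,\lfloor10n\theta\rfloor\}$. Given $z\in\{1,\dots,d\}^m$, pad it with the index $1$ to length $n$. Train the estimator on these points with responses $\eta f^\eta(x_j)$ plus independent noise, and let $Q_{zi}$ be the law of its prediction at $x_i$. This law is determined by $z$ and the labels at $z$ and at index $1$. Let $a_{zi}$ be the mass it assigns outside $[f(x_i)-\Delta,f(x_i)+\Delta]$.

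For a distribution $P$ on the $d$ points, apply the hypothesis with $P_X=(1-\theta)\delta_{x_1}+\theta P$. The error probability at a test point drawn from $P$ is at most $1/10$. Rounding the values of $f$ in the training data adds at most $n\omega(\eta)\le1/10$. With probability at least $9/10$, at most $m$ training points come from $P$. Conditioning on this event shows that some $z$ has $\sum_iP_ia_{zi}\le2/9$.

By Lemma 2, an average of $O(\log 2d)$ of the laws $Q_{zi}$ puts more than half its mass in the required interval, for every $i$. Take $u_i$ to be its smallest median. ∎

## B Proofs of Theorems

*Proof of Theorem 1.* We prove the following claim. For every $v\in(0,\infty)$ and $\delta\in(0,1)$ there is $\kappa>0$, independent of $n$, such that the existence of a band with uniform coverage at least $1-\alpha-\kappa$ and $\sup E|C(X)|\le v$ forces $w(\mathcal F)\le v+\delta$. The first two assertions follow directly. For the third, replace $C_n(x)$ by the empty set whenever its width exceeds $v$.

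Choose $\kappa$ so that $6\kappa\le\delta/2$ and Lemma 1(b) holds for $(v+1,\delta/2)$ with $6\kappa$ in place of $\kappa$. Replace $C(x)$ by the empty set whenever its width exceeds $b=v/\kappa$. By Markov's inequality, the coverage is still at least $1-\alpha-2\kappa$.

For $\lambda\in[0,1]$, define
$$\ell_\lambda(\varphi,t)=\lambda(|\varphi|-v)+(1-\lambda)(1-\alpha-p_\varphi(t)).$$
This loss is affine in $\varphi$. For $|\varphi|\le b$ it ranges over an interval of length at most $b+1$. For every $f$, $P_X$ and $\lambda$, we have $E\,\ell_\lambda(C(X),f(X))\le2\kappa$.

*Step 1: rounding.* Choose $\eta$ with $(b+1)(n+1)\omega(\eta)\le\kappa$. Fix $x_1,\dots,x_d$ and $f\in\mathcal F$. For $z\in\{1,\dots,d\}^n$, train the band on the pairs $(x_{z_j},\eta f^\eta(x_{z_j})+\epsilon_j)$, and put
$$\varphi_{zi}(y)=P(y\in C(x_i)).$$
This function depends on $f$ only through its labels at $z$. Rounding changes the law of the training data by at most $n\omega(\eta)$ in total variation. Hence, for every distribution $P$ on the indices,
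$$E_{z\sim P^n}E_{i\sim P}\,\ell_\lambda(\varphi_{zi},f(x_i))\le3\kappa .$$

*Step 2: from averages to every point.* Let $\Lambda$ be a finite $\kappa/(b+v+1)$-net of $[0,1]$. For each $\lambda\in\Lambda$, Lemma 2 gives $J=O(\log2d)$ tuples $z$ such that the averages $\varphi_i^\lambda$ of the corresponding $\varphi_{zi}$ satisfy
$$\ell_\lambda(\varphi^\lambda_i,f(x_i))\le4\kappa\quad\text{for every }i.$$
By (1), the whole cell of $f(x_i)$ then lies in
$$T_i=\{t:\ell_\lambda(\varphi_i^\lambda,t)\le5\kappa\text{ for all }\lambda\in\Lambda\}.$$

*Step 3: the width of $T_i$.* We show that $W(T_i)\le v+\delta$ for any choice of tuples and labels. Assume $T_i\neq\emptyset$ and set
$$A_\lambda=|\varphi^\lambda_i|-v,\qquad B_\lambda=\sup_{t\in T_i}\big(1-\alpha-p_{\varphi^\lambda_i}(t)\big).$$
Then $\lambda A_\lambda+(1-\lambda)B_\lambda\le5\kappa$ for $\lambda\in\Lambda$. By the choice of the net, every $\lambda'\in[0,1]$ satisfies
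$$\min_{\lambda\in\Lambda}\{\lambda'A_\lambda+(1-\lambda')B_\lambda\}\le6\kappa .$$
The minimax theorem gives weights on $\Lambda$ under which the averages of $A_\lambda$ and of $B_\lambda$ are both at most $6\kappa$. The corresponding mixture $\varphi$ of the $\varphi_i^\lambda$ has $|\varphi|\le v+6\kappa$ and $p_\varphi\ge1-\alpha-6\kappa$ on $T_i$. Lemma 1(b) now gives $W(T_i)\le v+\delta$.

*Step 4: counting.* Let $\mathcal L=\{L:W([L]_\eta)\le v+\delta\}$. By Lemma 1(a), its lists have size at most some $k$ that does not depend on $d$. Each choice of tuples defines a code, whose $i$-th list consists of the cells contained in $T_i$. These codes read $s=nJ|\Lambda|=O(\log 2d)$ coordinates, and there are at most $d^s$ of them. By Step 2 they cover the restriction of $\mathcal F^\eta$ to the $d$ points.

If this restriction contains an $\mathcal L$-cube, Lemma 3 gives $d\le s+(k+1)s\log d$. This fails for large $d$, whatever the points are. For such $d$ we have $w_{d,\eta}\le v+\delta$. ∎

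*Proof of Theorem 2.* Validity is Proposition 1. For the width, we may assume $w(\mathcal F)<\infty$. The data laws under $f$ and $f'$ differ by at most $nE\,\omega(|f(X)-f'(X)|)$ in total variation. By A3, it is therefore enough to prove bounds that are uniform over $f\in\mathcal F_0$.

Choose $v_0$ and a rational $v$ with $w(\mathcal F)<v_0<v<w(\mathcal F)+\delta$. Choose $d,\eta$ with $w_{d,\eta}\le v_0$. The family $\mathcal L_0=\{L:W([L]_\eta)\le v_0\}$ contains all singletons, and $\dim_{\mathcal L_0}\mathcal F^\eta<d$.

By Lemma 1 there are $k\ge2$ and $\kappa>0$ with the following property. Each $L\in\mathcal L_0$ has at most $k$ elements and admits $C\in\mathcal C$ with $|C|\le v$ and $p_C\ge1-\alpha+5\kappa$ on $[L]_\eta$. Choose $g'$ within total variation distance $\kappa$ of $g$, and a rational $\pi\in[1-\alpha+3\kappa,1-\alpha+4\kappa]$.

The list family defined by (3) then contains $\mathcal L_0$, so the recipe is admissible for all $m$ and $R$. Moreover, each of its sets $C_L$ has $p_{C_L}\ge1-\alpha+2\kappa$ on $[L]_\eta$.

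Fix $\tau>0$. Choose $m$ so that the error in Lemma 6 is at most $\tau\kappa$. Choose $R$ so that $\max_{j\le2m}|\epsilon_j|\le R-1$ with probability at least $1-\tau$. On that event the true labels are among those enumerated. By Markov's inequality, with probability at least $1-2\tau$ the recipe yields a candidate with true coverage at least $1-\alpha+\kappa$.

For large $n$, Algorithm 1 uses this recipe. By Hoeffding's inequality, with probability tending to one uniformly, all of the at most $n$ empirical coverages are within $n^{-1/4}$ of the true coverages. The good candidate is then retained. The selected $B$ thus has width at most $v$ everywhere and true coverage at least $1-\alpha+n^{-1/4}$.

A second application of Hoeffding's inequality shows that $\hat q=0$, and hence $\hat C_n=B$, with conditional probability tending to one uniformly. Since $\tau$ was arbitrary, the theorem follows. ∎

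*Proof of Theorem 3(a).* As in the last proof, it suffices to treat $f\in\mathcal F_0$, since the loss is also continuous in $f(X)$. Split the data into three parts. If $\rho_n=1$, use the center zero. Otherwise let $\gamma$ attain the minimum in $\rho_n$, and put $D=D(\gamma)\le n$. For a function $u$, write
$$e(u)=E_X\min\{1,|u(X)-f(X)|^2\}.$$

*Step 1: candidates.* Use the point rule with $m\le c(D+1)\log n$, and let $J=\lceil64\log(2n)\rceil$. A candidate is the pointwise median of $J$ outputs of this rule. Each output uses a seed, $2m$ indices from the first part, and labels with $|\gamma a_j-Y_j|\le n+1$. The number of such choices is bounded by a deterministic $M$ with
$$\log M\le c(D+1)\log^3n .$$
In the analysis we may assume that $n$ is large and $2mJ\le n/20$, since otherwise the claimed bound is trivial.

Condition on the noise in the first part, and let $G$ be the set of indices with $|\epsilon_j|\le n$. With probability at least $1-1/n$, we have $|G|\ge n/10$. Apply Lemma 2 to the error indicators of the point rule on $G$, with $v=1/4$ and $\kappa=1/8$. It gives a candidate, built from indices in $G$ and their true labels, that is within $\gamma$ of $f$ at every point of $G$.

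For each fixed choice of indices and seeds, the candidate with true labels depends on at most $2mJ$ covariates. The probability that it errs by more than $\gamma$ on a set of $P_X$-measure above $t$, and yet at no other point of $G$, is at most $e^{-tn/20}$. A union bound shows that, with probability at least $1-2/n$,
$$\min_u e(u)\le\gamma^2+20\log(Mn)/n, \tag{5}$$
where the minimum is over the candidates.

*Step 2: selection.* Let $\psi(t)=1-e^{-t^2}$ and $\Psi(t)=E\psi(\epsilon+t)-E\psi(\epsilon)$. Symmetry and $|\psi''|\le2$ give $\Psi(t)\le\min\{1,t^2\}$.

By B1, $g$ is a mixture of uniform densities on intervals $[-a,a]$. For such a uniform density and $t\ge0$,
$$\Psi'(t)=e^{-t^2-a^2}\frac{\sinh(2at)}a\ge2te^{-t^2-a^2}.$$
Integrating and mixing gives $\Psi(t)\ge c_g\min\{1,t^2\}$ with $c_g>0$.

Thus $Z=\psi(Y-u(X))-\psi(\epsilon)$ satisfies
$$|Z|\le1,\qquad c_ge(u)\le EZ\le e(u),\qquad EZ^2\le e(u).$$
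Let $\hat f$ minimize the empirical $\psi$-loss on the second part. By Bernstein's inequality, with probability at least $1-1/n$, the empirical mean of $Z$ is within $c_ge(u)/2+c\log(Mn)/n$ of $EZ$ for every candidate $u$. Together with (5), this gives
$$E\,e(\hat f)\le c(\rho_n+1/n)\log^3n. \tag{6}$$

*Step 3: calibration.* Apply (2) with $B(x)=\{\hat f(x)\}$. The density $g$ is bounded on $[q/2,\infty)$. Hence, on $[3q/4,\infty)$, the conditional distribution function of $|Y-\hat f(X)|$ differs from that of $|\epsilon|$ by at most $c\,e(\hat f)^{1/2}$.

Since $g$ is nonincreasing on $\mathbb R_+$ and $P(|\epsilon|>q)>0$, it is bounded away from zero near $q$. The Dvoretzky–Kiefer–Wolfowitz inequality now gives
$$E\min\{1,|\hat q-q|^2\}\le c\,\big(E\,e(\hat f)+1/n\big).$$
Finally, $|\hat C(X)\triangle C^*(X)|\le2|\hat f(X)-f(X)|+2|\hat q-q|$, and (6) completes the proof. ∎

*Proof of Theorem 3(b).* Given a band $C$, let $\hat f(x)$ be the smallest point that divides $C(x)$ into two parts of equal measure. Put $\hat f(x)=0$ if the measure is zero or infinite. Comparing the masses on the two sides of $\hat f(x)$ gives
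$$2\min\{q,|\hat f(x)-f(x)|\}\le|C(x)\triangle C^*(x)|. \tag{7}$$
Therefore
$$r:=\frac1n+\sup E\min\{1,|\hat f(X)-f(X)|^2\}\le c\,(\mathcal R(C)+1/n).$$
It suffices to show $\rho_n\le cr\log^4n$, and we may assume $r\le1/256$.

Let $\gamma$ be the dyadic number in $[8\sqrt r,16\sqrt r)$. Suppose that the restriction of $\mathcal F^\gamma$ to $x_1,\dots,x_d$ contains an $\mathcal A$-cube, with $d\le n$. We identify functions with their vectors of values at these points and cover the cube by codes.

*Step 1: radius one.* Apply Lemma 7 with $\Delta=1$ and $\theta=10r$. For Gaussian noise we can take $\eta\le\gamma$ with $\gamma/\eta\le cn$. An $\eta$-label is determined by the $\gamma$-label and one of $\gamma/\eta$ offsets. So, after reading $s\le cnr\log n$ of the $\gamma$-labels, one of at most $(cdn)^s$ choices of indices and offsets produces a vector $u$ with $\|u-f\|_\infty\le1$.

*Step 2: halving the radius.* Fix $u\in\mathbb R^d$ and a dyadic $\Delta\in[\gamma,1]$. Let $V$ consist of the label vectors $f^{\Delta/2}$ of the $f\in\mathcal F$ with $\|f-u\|_\infty\le\Delta$. It has at most five values in each coordinate.

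Suppose that $V$ has an $\mathcal A$-pattern on a set $S$ of size $t\ge1$. Then there are thresholds $\tau_i$ and functions $f_\xi$ in this ball, indexed by $\xi\in\{\pm1\}^S$, such that
$$\xi_i(f_\xi(x_i)-\tau_i)\ge\Delta/4\quad\text{for all }i\in S.$$
Draw $\xi$ uniformly, and take $P_X=(1-\theta)\delta_{x_1}+\theta\,\mathrm{Unif}\{x_i:i\in S\}$ with $\theta=64r/\Delta^2\le1$.

Thresholding $\hat f$ recovers the signs with average error probability at most $16r/(\theta\Delta^2)=1/4$. The signs are independent, so the binary Fano inequality gives $I(\xi;\text{data})\ge t/8$.

For an upper bound, let $\sigma^2$ be the noise variance, and condition on the covariates and their mixture components. Each observation from the second component contributes at most $\Delta^2/(2\sigma^2)$, by comparison with $N(u_i,\sigma^2)$. The observations from the first component enter only through their mean. Since $f_\xi(x_1)$ has variance at most one, they contribute at most $\frac12\log(1+n/\sigma^2)$ in total. Thus
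$$t/8\le32nr/\sigma^2+\tfrac12\log(1+n/\sigma^2),$$
and $t\le cnr\log n$ because $nr\ge1$.

The process of Lemma 4 on $V$ therefore makes at most $cnr\log^2n$ mistakes. The positions and labels of these mistakes determine the whole run, and so they locate $f$ to within $\Delta/2$ at every point. Hence the members of $\mathcal F$ in any ball of radius $\Delta$ are covered by $\exp(cnr\log^3n)$ balls of radius $\Delta/2$.

*Step 3: counting.* Apply Step 2 for $\Delta=1,\frac12,\dots,\gamma$, which is $O(\log n)$ times. A choice in Step 1, together with the index of the ball chosen at each halving, determines from the labels read a ball of radius $\gamma/2$. In each coordinate this ball meets only two adjacent $\gamma$-cells.

We have covered the cube by $\exp(cnr\log^4n)$ codes, each reading $s$ coordinates. Lemma 3 gives $d\le cnr\log^4n$. It follows that $\min\{D(\gamma),n\}\le cnr\log^4n$, and
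$$\rho_n\le\gamma^2+\min\{D(\gamma),n\}/n\le cr\log^4n .\qquad∎$$

*Proof of Theorem 4.* (a) A union of at most $k$ cells has $W\le kW([0,1])<\infty$. Conversely, by Lemma 1(a), a bound on $W([L]_\eta)$ bounds the size of $L$. Both directions now follow from Definition 1.

(b) If every $D(\gamma)$ is finite, then $\rho_n\to0$, but this alone does not absorb the logarithms in Theorem 3(a). Its proof, however, applies to any $\gamma\ge n^{-1/2}$ with $D(\gamma)\le n$, and gives
$$\mathcal R(\hat C)\le c\{\gamma^2+(D(\gamma)+1)\log^3n/n\}.$$
Letting $\gamma\to0$ slowly gives $\mathcal R(\hat C_n)\to0$. Also, two adjacent cells have $W\le2q+2\gamma$, and every nonempty set has $W\ge2q$. Hence $w(\mathcal F)=2q$.

Conversely, suppose that $\mathcal R(C_n)\to0$, and fix $\gamma$. Inequality (7) does not use Gaussianity. So, for some fixed $n$, Lemma 7 applies with $\theta=1$, $\Delta=\gamma/2$ and some $\eta\le\gamma$. On any $d$ points it covers $\mathcal F^\gamma$ by at most $(d\gamma/\eta)^s$ codes with lists in $\mathcal A$, where $s=O(\log2d)$. Lemma 3 excludes $\mathcal A$-cubes of large dimension, so $D(\gamma)<\infty$.

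(c) Suppose that $w(\mathcal F)=2q$. Take the band of Theorem 2 and empty it whenever its width exceeds $2q+\delta_n$, where $\delta_n\to0$ slowly. The resulting bands $C_n$ have coverage at least $1-\alpha-o(1)$ uniformly. Hence, uniformly,
$$E\int_{C_n(X)\triangle C^*(X)}|g(y-f(X))-g(q)|\,dy=1-\alpha-P(Y\in C_n(X))+g(q)\big(E|C_n(X)|-2q\big)\le o(1).$$
By strict monotonicity, the integrand is bounded away from zero outside any fixed neighborhood of $f(X)\pm q$. Thus $\mathcal R(C_n)\to0$, and the condition in (b) holds. ∎

## C Proofs for the Examples

*Pseudo-dimension.* Let $h$ belong to an $\mathcal A$-cube of dimension $d$ at scale $\gamma$. For any set $I$ of coordinates, changing the other coordinates one at a time along lines gives an element that agrees with $h$ exactly on $I$. So the comparisons of $f(x_i)$ with the $2d$ thresholds $\gamma h_i$ and $\gamma(h_i+1)$ take at least $2^d$ values. If $2d\ge V$, Sauer's lemma gives $2^d\le(2ed/V)^V$, which forces $d\le5V$.

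*Mixtures.* Assumption A3 holds with rational coefficients and step functions on rational boxes, where $b$ takes values in a countable dense subset of $T$.

For the lower bound in (4), fix $d$ and $\eta$. Take distinct points whose first coordinates $x_{i1}$ lie in $[1,2]$, and let $\beta_j=ja\,e_1$. Let $H$ be the product over $i$ of the sets of cells that meet $\bigcup_j(jax_{i1}+T)$. Each ambiguity set of $H$ covers $K$ translates of $T$, whose mutual distances tend to infinity with $a$.

Suppose that $|\varphi|\le KW(T)$ and $p_\varphi\ge1-\alpha$ on these translates. Fix $\delta>0$ and take $\kappa$ from Lemma 1(b). For large $a$, restricting $\varphi$ to large disjoint neighborhoods of the translates gives $K$ functions, each with coverage at least $1-\alpha-\kappa$ on one translate. By Lemma 1(b), each has integral at least $W(T)-\delta$. Hence $w_{d,\eta}\ge KW(T)$.

For the upper bound, fix $\eta$ and $d$ points. The linear class has $D(\eta)\le5p$. Apply the point rule and Lemma 2 to the points assigned to component $j$. This recovers $x^\top\beta_j$ on those points to within $\eta$ from $O(\log2d)$ of its labels there. Each such label differs from the label of $f$ by a bounded offset.

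Doing this for every $j$ gives $\exp(O(\log^22d))$ codes that read $O(\log2d)$ coordinates and cover $\mathcal F^\eta$. The cells of each list lie in $K$ translates of $T+[-2\eta,2\eta]$. By Lemma 3, for large $d$,
$$w_{d,\eta}\le KW(T+[-2\eta,2\eta]).$$
By (1) and Lemma 1(b), the right side tends to $KW(T)$ as $\eta\to0$.

*The block model.* Any $N$ points in a block of size $2N$ are shattered around the threshold $1/2$ with margin $1/2$.

A two-dimensional $\mathcal A$-cube would contain an element with a nonzero first label. That label determines $A$, so the second ambiguity set of this element would be a singleton. Hence $D(\gamma)\le1$.

Finally, draw $A$ uniformly from a block of size $2N$, and let $P_X$ be uniform on $A$. The responses are pure noise. Given the data, each unobserved point lies in $A$ with probability at most $1/2$. Any estimate $f_{A'}\in\mathcal F$ therefore has $E|A\cap A'|\le n+N/2$. It differs from $f_A$ by at least one at the test point with probability at least $1/2-n/N$. Letting $N\to\infty$ and using (7) shows that $\mathcal R$ is bounded away from zero for intervals centered at such estimates. ∎
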